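# A Universal Asymptotic Threshold for Bayes Factors Built from Independent, Individually Weak Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Most powerful Bayesian tests attach the level $\alpha$ to the evidence threshold $\exp(z_\alpha^2/2)$, which is 3.87 for $\alpha=0.05$. This calibration is derived for one specially tuned prior. We prove that it holds asymptotically for all priors at once. Suppose that the observations are independent under a simple null and under each alternative, and that each has a likelihood ratio within $\varepsilon$ of one. For fixed $\gamma>1$ and small $\varepsilon$, the Bayes factor then reaches $\gamma$ with null probability at most $1-\Phi(\sqrt{2\log\gamma})+C\varepsilon^c$, where $C,c>0$ are absolute constants. The bound does not depend on the sample size, the sample spaces, the dimension of the parameter or the prior, and its leading term is sharp. A Lindeberg condition can replace boundedness. The proof rests on an approximate Ehrhard inequality for Bayes factors. For two normal samples with a common covariance, we deduce that an average of random projection Bayes factors can asymptotically be compared with the threshold of a single projection. We also give a version for symmetric paired differences with no moment conditions, and we find the exact high-noise limit in Talagrand's convolution problem on the Boolean cube.

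**Some Key Words:** Bayes factor; Ehrhard inequality; E-value; Most powerful Bayesian tests; Random projection; Testing of hypotheses

## 1 Introduction

When two populations are compared on more variables than there are subjects, no single alternative is credible. Evidence is therefore pooled over many directions, subsets of variables or random projections (Lopes *et al.*, 2011; Srivastava *et al.*, 2016). A Bayesian pools by averaging likelihood ratios, which gives the Bayes factor

$$B=\int \frac{dP_\theta}{dP_0}\,\pi(d\theta). \tag{1}$$

The question is how large $B$ must be before the null hypothesis can be rejected at level $\alpha$.

There are two standard answers. The first is Markov's inequality. It gives the threshold $1/\alpha$ for every prior, or 20 at the 5% level. Smaller thresholds are available if the distribution of $B$ is assumed to have a suitable shape (Blier-Wong and Wang, 2024).

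The second answer tunes the prior so that the Bayesian and classical rejection regions coincide (Johnson, 2013; Goddard and Johnson, 2016). Zoh *et al.* (2018) carried this out for the Bayes factor of one random projection of two high dimensional samples. For total sample sizes 100, 140 and 168 they obtained the thresholds 3.841, 3.850 and 3.852. To combine projections they counted threshold crossings, and simulated a cutoff for the count under the identity covariance. Their justification follows a covariance invariance argument of Srivastava *et al.* (2016), to which Srivastava (2026) has given a counterexample. Their own Table 3 reports a size of 0.096. One would prefer to average the Bayes factors and keep the small threshold.

Two earlier results suggest that this may be possible. Write $\bar\Phi=1-\Phi$. Royall (2000) showed that, against a single alternative in a smooth parametric model, the limiting probability of a likelihood ratio above $\gamma$ is at most $\bar\Phi(\sqrt{2\log\gamma})$. Gozlan *et al.* (2017), and independently van Handel, used the inequality of Ehrhard (1983) to prove the same bound for log-convex functions of a Gaussian vector with mean one. This covers every prior on a normal mean with known covariance. Lindeberg replacement (Chatterjee, 2006) transfers the Gaussian result to $n$ observations with likelihood ratios within $\varepsilon$ of one, but with an error of order $n\varepsilon^3$. That is too large even for the prior of Zoh *et al.*, under which $\varepsilon$ is roughly $n^{-1/4}$.

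For coin tosses with $n$ unrestricted, bounding the tail of (1) is the convolution problem of Talagrand (1989). Its Gaussian analogue was solved by Eldan and Lee (2018) and Lehec (2016); see also Shaposhnikov (2026). On the cube, Chen (2025) obtained the conjectured rate up to a power of $\log\log\gamma$. This line of work concerns the order of decay as $\gamma\to\infty$. To our knowledge, it does not identify the worst case on the cube at a fixed threshold.

We show that Royall's bound holds for every mixture of product alternatives, with an error that depends only on how informative a single observation can be. The total information is unrestricted, and no contiguity or normal approximation is assumed.

Section 2 gives the general results. Section 3 turns to high dimensional means, Section 4 to the Boolean cube, and Section 5 to open questions. All proofs are in the Appendix.

## 2 Bayes factors with arbitrary priors

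Let $X_1,\dots,X_n$ be independent under the null distribution $P_0$, with values in arbitrary measurable spaces. For $\theta\in\Theta$, let $L_{i\theta}\ge0$ be a jointly measurable function of $(\theta,X_i)$ with $E_0L_{i\theta}=1$. For a probability measure $\pi$, the Bayes factor is

$$B=\int\prod_{i=1}^nL_{i\theta}\;\pi(d\theta). \tag{2}$$

We call the experiment *$\varepsilon$-weak* if $|L_{i\theta}-1|\le\varepsilon$ for all $i$ and $\theta$. In general, we measure the departure from this condition by

$$\ell(\varepsilon)=\int\min\Big\{1,\sum_{i=1}^nE_0\big(|L_{i\theta}-1|-\varepsilon\big)_+\Big\}\,\pi(d\theta).$$

Our main tool concerns a finite set $\Theta$ and unnormalized weights $\pi\in(0,\infty)^\Theta$. Put

$$|\pi|=\sum_\theta\pi_\theta,\qquad B(\pi)=\sum_\theta\pi_\theta\prod_iL_{i\theta},\qquad A(\pi)=E_0\,\Phi\{-\sigma^{-1}\log B(\pi)\}.$$

Thus $A(\pi)$ is a smoothed version of $P_0\{B(\pi)\le1\}$. We set $\Phi^{-1}(y)=-\infty$ for $y\le0$ and $\Phi^{-1}(y)=+\infty$ for $y\ge1$.

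**Lemma 1 (Ehrhard inequality for Bayes factors).** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le\sigma\le1$ and $\delta\le1/4$. Let $\Theta$ be finite and the experiment $\varepsilon$-weak, with $\varepsilon\le\delta^{C_0}$. For any weights $\pi_1,\pi_2$ and their coordinatewise geometric mean $\pi_0=(\pi_1\pi_2)^{1/2}$,*

$$\Phi^{-1}\{A(\pi_0)+\delta(1+2|\pi_0|)\}\ \ge\ \frac12\sum_{j=1}^2\Phi^{-1}\{A(\pi_j)-\delta(1+2|\pi_j|)\}-\delta .$$

The proof is in Appendix A. It starts from the maximum principle of Borell (2003), in the controlled form of van Handel (2018). Their arguments shift Gaussian observations. A discrete observation cannot be shifted, so we perturb the prior weights instead, which creates an error at every observation. The new step is to charge these errors to the increments of a submartingale that is bounded by the total prior mass. This removes all dependence on $n$.

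**Theorem 1.** *There are absolute constants $C,c>0$ such that the following hold.*

**a.** *For any Bayes factor (2) and any $\varepsilon\in(0,1)$, let $\omega=C\{\varepsilon+\ell(\varepsilon)\}^c$. Then*

$$P_0(B\ge\gamma)\le\bar\Phi\big(\sqrt{2\log\gamma}\big)+\omega\qquad\text{whenever }\log\gamma\ge\omega. \tag{3}$$

**b.** *For each $\gamma>1$, the supremum of $P_0(B\ge\gamma)$ over all $n$, all $\varepsilon$-weak experiments and all priors tends to $\bar\Phi(\sqrt{2\log\gamma})$ as $\varepsilon\to0$. Fair coin tosses with a point prior attain this limit.*

Appendix B contains the proof.

### 2.1 Most powerful Bayesian tests

Let $\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The right side of (3) equals $\alpha+\omega$ at $\gamma=\exp(z_\alpha^2/2)$, the threshold of Johnson's uniformly most powerful Bayesian test for a normal mean. By Theorem 1, this is the smallest threshold with asymptotic level $\alpha$ for all priors and all weak experiments. It equals 3.87 for $\alpha=0.05$ and 27.6 for $\alpha=0.005$, where Markov's inequality requires 20 and 200. Averaging over further models needs no multiplicity correction beyond the prior weights themselves.

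### 2.2 Limit distributions

With a point prior, the classical limits of $\log B$ are normal (Le Cam, 1986). The next result says what survives of this for arbitrary priors.

**Theorem 2.** *Let $B_j$ be Bayes factors of the form (2), with $\varepsilon_j+\ell_j(\varepsilon_j)\to0$ for some $\varepsilon_j>0$. Suppose that $B_j\to B$ in null distribution. Then either $B=0$ almost surely, or $\log B$ is distributed as $h(Z)$, where $Z$ is standard normal, $h:\mathbb R\to\mathbb R$ is convex and nondecreasing, and $Ee^{h(Z)}\le1$.*

See Appendix C for the proof. In particular, a nonconstant limit is unbounded and has no atom at zero. The two-point distributions that make Markov's inequality sharp cannot arise.

### 2.3 Role of the assumptions

Some weakness condition is necessary. A single observation with $L=\gamma1_E$ and $P_0(E)=1/\gamma$ attains Markov's bound.

The product form is also necessary. Multiply by $1+\varepsilon X_i$ for fair signs $X_i$, and stop betting once the product reaches $\gamma$. As $n\to\infty$, the probability of reaching $\gamma$ tends to at least $1/\{\gamma(1+\varepsilon)\}$. So (3) does not allow optional stopping.

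Finally, Theorem 2 is not a consequence of convexity alone. Any function $F$ of $n$ signs that changes by at most $2\varepsilon$ under one flip satisfies

$$F(x)=\max_y\Big\{F(y)-\varepsilon\sum_i(1-x_iy_i)\Big\},$$

so it is a maximum of affine functions with small slopes. An example is $-n^{-1/2}|\sum_ix_i|$, whose limit $-|Z|$ is bounded above. The proof has to use the fact that (2) is an average with mean one.

## 3 Tests based on Bayes factors and random projections

### 3.1 Normal populations

Take independent samples of sizes $n_1,n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Put $n=n_1+n_2$, $d=n-1$ and $n_0=n_1n_2/n$. Let $D$ be the difference of the sample means, and $T$ the scatter matrix about the grand mean.

Let $R$ be a $p\times m$ matrix with $1\le m<d$ and $R^{\rm T}TR$ nonsingular. The Bayes factor of Zoh *et al.* (2018), with $\eta=n_0/\tau_0$ in their notation, is

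$$BF(R,\eta)=(1+\eta)^{-m/2}\Big\{1-\frac{\eta}{1+\eta}\,n_0D^{\rm T}R(R^{\rm T}TR)^{-1}R^{\rm T}D\Big\}^{-d/2}. \tag{4}$$

Their restricted most powerful test uses

$$\eta=F_{\alpha,m,d-m}-1,\qquad\gamma_\alpha(n)=(1+\eta)^{-m/2}(1+m\eta/d)^{d/2}, \tag{5}$$

where $F_{\alpha,m,d-m}$ is the upper $\alpha$ quantile of the $F$ distribution. For one fixed $R$, this test has size exactly $\alpha$.

An *ensemble* is a probability distribution $\Pi$ of pairs $(R,\eta)$. It may depend on independent randomization and, as in Läuter (1996), on the data through $T$. Let $\bar B=\int BF(R,\eta)\,d\Pi$.

**Theorem 3.** *Let $\mu_1=\mu_2$ and $n\to\infty$. Take suprema over $p$, the common mean, $\Sigma$ and the ensembles described.*

**a.** *Fix $\kappa>0$ and $\gamma>1$. Over ensembles with $0<\eta\le n^{-\kappa}$,*

$$\limsup\,\sup P(\bar B\ge\gamma)\le\bar\Phi\big(\sqrt{2\log\gamma}\big).$$

**b.** *Fix $\alpha<1/2$ and let $m/n$ converge to a limit in $(0,1)$. Over ensembles with this $m$ and with $\eta$ given by (5),*

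$$\sup P\{\bar B\ge\gamma_\alpha(n)\}\to\alpha .$$

The proof is in Appendix D. Part (b) says that the threshold designed for one projection remains asymptotically valid for an average over any number of them. No covariance has to be estimated and no cutoff has to be simulated.

### 3.2 Arbitrary populations

Now let $D_1,\dots,D_n\in\mathbb R^p$ be independent differences, each between one subject from each population. Take as the null hypothesis that each $D_i$ has the distribution of $-D_i$. This holds when the two populations coincide. It also holds when they are centrally symmetric about the same point, as are normal populations with equal means and unequal covariances.

If $D_i\sim N_p(\mu,\Omega)$ and $b=\Omega^{-1}\mu$, the likelihood ratio for the sign of $D_i$, given $D_iD_i^{\rm T}$, is $1+\tanh(b^{\rm T}D_i)$. This suggests the Bayes factor

$$B^{\pm}=\int\prod_{i=1}^n\{1+\tanh(b^{\rm T}D_i)\}\,\pi(db). \tag{6}$$

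The prior may depend on the matrices $D_iD_i^{\rm T}$ and on independent randomization. Products of this kind are familiar from testing by betting (Shekhar and Ramdas, 2024), where they are compared with $1/\alpha$.

The analogue of the random projection prior is as follows. Draw $(R,\eta)$ from any distribution depending on the same information. Then draw

$$b\sim N_p\{0,\ \eta R(R^{\rm T}TR)^{+}R^{\rm T}\},\qquad T=\sum_iD_iD_i^{\rm T}, \tag{7}$$

where $+$ denotes the Moore–Penrose inverse.

**Theorem 4.** *Let the $D_i$ be independent and symmetric about zero.*

**a.** *If $\pi\{b:\max_i|b^{\rm T}D_i|>\varepsilon\}\le\varepsilon$ almost surely, then $B^\pm$ satisfies (3) with $\omega=C(2\varepsilon)^c$.*

**b.** *Let $\alpha<1/2$ and use a prior of the form (7) with $\eta\le\eta_n$, where $\eta_n\log n\to0$. The test that rejects when $B^\pm\ge\exp(z_\alpha^2/2)$ has asymptotic level at most $\alpha$, uniformly over $p$, the distributions of the $D_i$ and such priors.*

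Appendix E gives the proof. The condition in (a) can be checked from the data, and no moments are needed.

## 4 Application to the Boolean cube

Let $X$ be uniform on $\{-1,1\}^n$, and let $g\ge0$ have mean one. The noise operator is

$$T_\varepsilon g(x)=2^{-n}\sum_yg(y)\prod_{i=1}^n(1+\varepsilon x_iy_i).$$

Talagrand (1989) asked how far $P\{T_\varepsilon g(X)\ge\gamma\}$ must fall below $1/\gamma$, uniformly in $n$ and $g$. The function $T_\varepsilon g$ is the Bayes factor of an $\varepsilon$-weak experiment with prior $2^{-n}g$. The example in Theorem 1(b) is of this form. Hence, for every $\gamma>1$,

$$\lim_{\varepsilon\to0}\ \sup_{n,\,g}\ P\{T_\varepsilon g(X)\ge\gamma\}=\bar\Phi\big(\sqrt{2\log\gamma}\big).$$

The supremum over the dimension is taken before the limit. Because the error in (3) is additive, this result does not address the regime in which $\varepsilon$ is fixed and $\gamma\to\infty$.

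## 5 Conclusion

For independent and individually weak observations, the threshold of the most powerful Bayesian test is asymptotically valid for every prior. In high dimensional two-sample problems, this calibrates averages of projected Bayes factors without knowledge of the covariance.

The exponent $c$ from our proof is small and the constants have not been evaluated, so we claim no numerical guarantee at a given sample size. Theorem 3 concerns the average Bayes factor, not the count of threshold crossings used by Zoh *et al.* We leave open the best exponent, the extension to the full permutation distribution, and the question of which convex functions occur in Theorem 2.

# Appendix

## Appendix A Proof of Lemma 1

In this appendix, $K$ denotes a quantity bounded by an absolute power of $1/\delta$, and $O(x)$ denotes a quantity of absolute value at most $Kx$. The value of $K$ may change from line to line, but never depends on $n$, $\Theta$ or $C_0$. Only finitely many such quantities occur, so by choosing $C_0$ large we can make each $K\varepsilon$ smaller than any fixed power of $\delta$.

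Operations on vectors in $\mathbb R^\Theta$ are coordinatewise, and $\|\cdot\|$ is the maximum norm. Put $f_k=(L_{k\theta}-1)_\theta$, so that $Ef_k=0$ and $\|f_k\|\le\varepsilon$.

**Step 1: two potentials.** Let $\psi(b)=\Phi(-\sigma^{-1}\log b)$ and $\chi(b)=b/(1+b)$. Differentiation gives, for $b>0$ and $b'\in[b/2,3b/2]$,

$$b|\psi'(b)|\le K,\quad|\psi''(b)|\le K\chi'(b),\quad\chi'(b')\le4\chi'(b),\quad b|\chi''(b')|\le16\chi'(b). \tag{A.1}$$

For $0\le k\le n$, let $L^k_\theta=\prod_{i>k}L_{i\theta}$ and $B_k(\pi)=\sum_\theta\pi_\theta L_\theta^k$. Define

$$A_k(\pi)=E\psi\{B_k(\pi)\},\qquad r_{k\theta}(\pi)=E[L^k_\theta\,\chi\{B_k(\pi)\}],\qquad Q_k(\pi)=\sum_\theta\pi_\theta r_{k\theta}(\pi)^2 .$$

Then $0\le r_{k\theta}\le1$ and $0\le Q_k(\pi)\le|\pi|$. Since $B_{k-1}(\pi)=B_k\{\pi(1+f_k)\}$, independence gives

$$A_{k-1}(\pi)=EA_k\{\pi(1+f_k)\},\qquad r_{k-1,\theta}(\pi)=E\big[(1+f_{k\theta})\,r_{k\theta}\{\pi(1+f_k)\}\big].$$

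As $1+f_{k\theta}$ is a probability density, the increment of $Q$ is a sum of variances:

$$\Gamma^2:=EQ_k\{\pi(1+f_k)\}-Q_{k-1}(\pi)=\sum_\theta\pi_\theta E\Big[(1+f_{k\theta})\big(r_{k\theta}\{\pi(1+f_k)\}-r_{k-1,\theta}(\pi)\big)^2\Big]. \tag{A.2}$$

The potentials are $W_k^\pm(\pi)=A_k(\pi)\pm\delta\{1+2|\pi|-Q_k(\pi)\}$. They satisfy

$$EW_k^\pm\{\pi(1+f_k)\}=W^\pm_{k-1}(\pi)\mp\delta\Gamma^2. \tag{A.3}$$

**Step 2: the potentials are nearly linear.** In Steps 2–4, fix $k\ge1$, one of the two signs, and $\pi$ with $|\pi|\le1/\delta$. Write $B=B_k(\pi)$ and $B_u=\sum_\theta\pi_\theta u_\theta L^k_\theta$. Then $B_k\{\pi(1+u)\}=B+B_u$ and $|B_u|\le\|u\|B$. For $\|v\|\le1/2$, put

$$r_\theta(v)=r_{k\theta}\{\pi(1+v)\},\qquad\rho^v_\theta(u)=E\{L_\theta^k\,\chi'(B+B_v)B_u\}.$$

Thus $\rho_\theta^v(u)$ is the derivative of $r_\theta$ at $v$ in the direction $u$. Define

$$N(u)=\sum_\theta\pi_\theta|\rho^0_\theta(u)|,\qquad M(u,v)=\|u\|N(v)+\|v\|N(u).$$

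The function $N$ is a seminorm. The key identity is

$$E\{\chi'(B)B_u^2\}=\sum_\theta\pi_\theta u_\theta\rho_\theta^0(u)\le\|u\|N(u).$$

By the Cauchy–Schwarz inequality and the inequality between arithmetic and geometric means, it implies

$$E\{\chi'(B)|B_uB_v|\}\le M(u,v)/2. \tag{A.4}$$

From (A.1), $|\rho_\theta^v(u)|\le\|u\|$, and hence $|r_\theta(v)-r_\theta(0)|\le\|v\|$. Also, by (A.1) and (A.4),

$$\sum_\theta\pi_\theta|\rho^v_\theta(u)-\rho_\theta^0(u)|\le E\{B\,|\chi'(B+B_v)-\chi'(B)|\,|B_u|\}\le8M(u,v). \tag{A.5}$$

Integrating along the segment from $0$ to $v$ gives

$$\sum_\theta\pi_\theta|r_\theta(v)-r_\theta(0)-\rho_\theta^0(v)|\le8\|v\|N(v). \tag{A.6}$$

In particular, $\sum_\theta\pi_\theta|r_\theta(v)-r_\theta(0)|\le5N(v)$.

Let $H(v)=W_k^\pm\{\pi(1+v)\}$. We claim that, for $\|v\|\le1/2$ and all $u$,

$$|H'(v)[u]|\le K\|u\|,\qquad|H'(v)[u]-H'(0)[u]|\le KM(u,v). \tag{A.7}$$

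We check each term of $H$. The derivative of the $A_k$ term is $E\{\psi'(B+B_v)B_u\}$, for which both bounds follow from (A.1) and (A.4). The mass term is linear in $v$. The derivative of the $Q_k$ term is

$$\sum_\theta\pi_\theta u_\theta r_\theta(v)^2+2\sum_\theta\pi_\theta(1+v_\theta)r_\theta(v)\rho_\theta^v(u),$$

which is at most $4|\pi|\|u\|$ in absolute value. Its change between $0$ and $v$ equals

$$\sum_\theta\pi_\theta u_\theta\{r_\theta(v)^2-r_\theta(0)^2\}+2\sum_\theta\pi_\theta(1+v_\theta)r_\theta(v)\{\rho^v_\theta(u)-\rho^0_\theta(u)\}+2\sum_\theta\pi_\theta\{(1+v_\theta)r_\theta(v)-r_\theta(0)\}\rho^0_\theta(u).$$

These three terms are bounded by $10\|u\|N(v)$, $24M(u,v)$ and $4\|v\|N(u)$, respectively. This proves (A.7).

**Step 3: the increment of $Q$ controls the nonlinearity.** From now on $f=f_k$, and $E$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the distribution of $X_k$. Put $\nu=\|N(f)\|_2$. We show that

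$$\nu\le K\Gamma,\qquad\Gamma\le K\varepsilon. \tag{A.8}$$

Let $S=\sum_\theta\pi_\theta|r_\theta(f)-r_{k-1,\theta}(\pi)|$. By Cauchy–Schwarz and (A.2), $ES^2\le2|\pi|\Gamma^2$. Let $(f',S')$ be an independent copy of $(f,S)$. By (A.6),

$$N(f-f')\le S+S'+8\varepsilon\{N(f)+N(f')\}.$$

Since $Ef'=0$ and $N$ is convex, $N(f)\le E\{N(f-f')\mid f\}$. Taking $L^2$ norms gives $\nu\le2\|S\|_2+16\varepsilon\nu$, which proves the first bound.

For the second, $r_\theta(f)$ and its weighted mean $r_{k-1,\theta}(\pi)$ both lie within $\varepsilon$ of $r_\theta(0)$. Hence $\Gamma^2\le4\varepsilon^2|\pi|$.

**Step 4: one observation with a control.** Let $s$ be a function of $X_k$ with $\|s\|_2\le1$. Define

$$h=E(sf),\qquad\pi'=\pi(1+f)\exp\{h/(1+f)\}. \tag{A.9}$$

Then $\|h\|\le\varepsilon\|s\|_2$ and $N(h)\le\|s\|_2\nu$. Moreover, $\pi'=\pi(1+f+h+e)$ with $\|e\|\le2\|h\|^2$.

Put $\lambda=H'(0)[f]$. Then $E\lambda=0$, $\lambda=O(\varepsilon)$ and $H'(0)[h]=\langle s,\lambda\rangle$. Integrating (A.7) along segments gives

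$$
\begin{aligned}
H(f)&=H(0)+\lambda+O\{\varepsilon N(f)\},\\
H(f+h)&=H(f)+\langle s,\lambda\rangle+O\big[\varepsilon\|s\|_2\{N(f)+\nu\}\big],\\
W_k^\pm(\pi')&=H(f+h)+O(\varepsilon^2\|s\|_2^2).
\end{aligned}
$$

Let $\Delta=W_k^\pm(\pi')-W_{k-1}^\pm(\pi)$. The last two lines, together with (A.3) and (A.8), give

$$E\Delta=\mp\delta\Gamma^2+\langle s,\lambda\rangle+O\{\varepsilon(\Gamma^2+\|s\|_2^2)\}. \tag{A.10}$$

The first line and (A.3) give $H(0)=W_{k-1}^\pm(\pi)+O(\varepsilon\Gamma)$. Since also $N(f)\le|\pi|\varepsilon$, we obtain

$$\|\Delta-\lambda\|_2=O\{\varepsilon(\Gamma+\|s\|_2)\},\qquad\Delta=O(\varepsilon). \tag{A.11}$$

Let $q=\Phi^{-1}(1-\delta)$, so that $q^2\le2\log(1/\delta)$. Put $U_k^\pm=\Phi^{-1}\circ W_k^\pm$, and suppose that $z=U^\pm_{k-1}(\pi)$ satisfies $|z|\le3q$. Then $W_{k-1}^\pm(\pi)$ is at distance at least $1/K$ from $0$ and $1$. With $\phi=\Phi'$, Taylor's theorem gives

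$$U_k^\pm(\pi')=z+\frac{\Delta}{\phi(z)}+\frac z2\,\frac{\Delta^2}{\phi(z)^2}+O(|\Delta|^3).$$

Set $g=\lambda/\phi(z)$, which is $O(\varepsilon)$ and does not depend on $s$. By (A.10) and (A.11),

$$EU_k^\pm(\pi')-z=\mp\frac{\delta\Gamma^2}{\phi(z)}+\langle s,g\rangle+\frac z2\|g\|_2^2+O\{\varepsilon(\Gamma^2+\|g\|_2^2+\|s\|_2^2)\}. \tag{A.12}$$

**Step 5: a maximum principle.** For any $\pi_1,\pi_2$, with $\pi_0=(\pi_1\pi_2)^{1/2}$, let

$$\mathcal D_k(\pi_1,\pi_2)=\tfrac12U_k^-(\pi_1)+\tfrac12U_k^-(\pi_2)-U_k^+(\pi_0).$$

This is well defined in $[-\infty,2q]$, because $U_k^-\le q$ and $U_k^+\ge-q$. We prove by backward induction that $\mathcal D_k\le\delta$ everywhere. The case $k=0$ implies the lemma.

For $k=n$ we have $U_n^-(\pi)\le-\sigma^{-1}\log|\pi|\le U_n^+(\pi)$. Since $|\pi_0|^2\le|\pi_1||\pi_2|$, it follows that $\mathcal D_n\le0$.

Suppose that $\mathcal D_k\le\delta$ everywhere, but that $\mathcal D:=\mathcal D_{k-1}(\pi_1,\pi_2)>\delta$ for some pair. Use the minus sign for $j=1,2$ and the plus sign for $j=0$, and let $z_j=U_{k-1}^\pm(\pi_j)$. From $z_1,z_2\le q$, $z_0\ge-q$ and $\mathcal D>0$, all three $z_j$ lie in $[-3q,q]$. In particular $W^-_{k-1}(\pi_j)>0$ for $j=1,2$. This forces $|\pi_1|,|\pi_2|\le1/\delta$, and therefore $|\pi_0|\le1/\delta$.

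Steps 2–4 thus apply to each $\pi_j$, and produce $\Gamma_j$ and $g_j$. Choose the controls

$$s_j=(g_j-g_0)-\frac{z_j}2(g_j+g_0)\quad(j=1,2),\qquad s_0=\frac{s_1+s_2}2 .$$

They are $O(\varepsilon)$, so $\|s_j\|_2\le1$. The exponent in (A.9) is linear in $s$, so $\pi_0'=(\pi_1'\pi_2')^{1/2}$ for every value of $X_k$. For $j=1,2$,

$$\langle s_j,g_j-g_0\rangle+\frac{z_j}2\big(\|g_j\|_2^2-\|g_0\|_2^2\big)=\|g_j-g_0\|_2^2 .$$

Let $V=\sum_{j=0}^2\Gamma_j^2+\|g_0\|_2^2+\sum_{j=1}^2\|g_j-g_0\|_2^2$. Every $\|g_j\|_2^2$ and $\|s_j\|_2^2$ is at most $KV$. Add the three instances of (A.12), with weights $1/2$ for $j=1,2$ and $-1$ for $j=0$. Using $\phi\le1$, we get

$$E\mathcal D_k(\pi_1',\pi_2')-\mathcal D\ \ge\ \frac\delta2\sum_{j=0}^2\Gamma_j^2+\frac12\sum_{j=1}^2\|g_j-g_0\|_2^2+\frac{\mathcal D}2\|g_0\|_2^2-K\varepsilon V\ \ge\ \Big(\frac\delta2-K\varepsilon\Big)V\ \ge\ 0 .$$

Hence $E\mathcal D_k(\pi_1',\pi_2')>\delta$, a contradiction. ∎

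## Appendix B Proof of Theorem 1

Here $C$ denotes absolute constants. We may assume that $\varepsilon+\ell(\varepsilon)$ is smaller than an absolute constant, since (3) is trivial when $\omega\ge1$. We use repeatedly the inequality

$$\bar\Phi(\sqrt{x-y})\le\bar\Phi(\sqrt x)+\sqrt y,\qquad0\le y\le x. \tag{B.1}$$

**Part (a), reduction.** Clip $L_{i\theta}-1$ to $[-\varepsilon,\varepsilon]$, subtract its mean and add one. The resulting ratios $\tilde L_{i\theta}$ form a $2\varepsilon$-weak experiment, and

$$E|L_{i\theta}-\tilde L_{i\theta}|\le2E(|L_{i\theta}-1|-\varepsilon)_+ .$$

By telescoping and independence, the $L^1$ distance between the two products is at most the sum of these terms. It is also at most 2. Next replace $\pi$ by the empirical distribution of a large sample from it. The products are now bounded, so the law of large numbers shows that some realization changes the Bayes factor by at most $\varepsilon$ in $L^1$. We obtain a $2\varepsilon$-weak Bayes factor $\tilde B$ with finite $\Theta$ and

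$$E|B-\tilde B|\le\xi:=2\ell(\varepsilon)+\varepsilon. \tag{B.2}$$

Now $P(B\ge\gamma)\le P(\tilde B\ge\gamma-\sqrt\xi)+\sqrt\xi$. By (B.1), if (3) holds for $\tilde B$ with $\omega$, it holds for $B$ with $\omega+C\xi^{1/4}$. It therefore suffices to treat an $\varepsilon$-weak experiment with finite $\Theta$.

**Approximate concavity.** The rest of the argument is a quantitative form of the passage from Ehrhard's inequality to a tail bound in Gozlan *et al.* (2017). Define $\zeta$ by $\varepsilon=\zeta^{4C_0}$, and put $\delta=\sigma=\zeta^4$ and $T=\log(1/\zeta)$. With $Z$ an independent standard normal variable, let

$$F=\log B+\sigma Z,\qquad a(\tau)=P(F\le\tau)=A(e^{-\tau}\pi),\qquad G=\Phi^{-1}\circ a .$$

The function $G$ is continuous and strictly increasing, and $Ee^F=e^{\sigma^2/2}$.

Let $J=\{\tau\ge-T:\zeta^2\le a(\tau)\le1-\zeta^2\}$. Apply Lemma 1 to the weights $e^{-\tau_1}\pi$ and $e^{-\tau_2}\pi$, with $\tau_1,\tau_2\in J$. The perturbations inside $\Phi^{-1}$ are at most $3\zeta^3$, and the derivative of $\Phi^{-1}$ on the relevant range is at most $C\zeta^{-2}$. Hence

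$$G\{(\tau_1+\tau_2)/2\}\ge\{G(\tau_1)+G(\tau_2)\}/2-C\zeta .$$

Let $\beta$ be the largest amount by which a given chord over $J$ exceeds $G$. A point attaining $\beta$ is the midpoint of the nearer endpoint of the chord and another point under the chord. Thus $\beta\le\beta/2+C\zeta$. It follows that the least concave majorant of $G$ on $J$ is at most $G+C\zeta$.

**The tail.** We show that, for a large absolute constant $C_1$,

$$P(F>t)\le\bar\Phi(\sqrt{2t})+C\zeta^{1/64}\qquad\text{for }t\ge C_1\zeta^{1/32}. \tag{B.3}$$

For $t>T/2$ this follows from Markov's inequality, and it is immediate if $a(t)\ge1-\zeta^2$. Markov's inequality also gives $a(t)>\zeta^2$. We may therefore assume that $t\le T/2$ and that $t$ is interior to $J$.

Take a supporting line of the majorant at $t$. Its slope $b$ is positive because $G$ is strictly increasing. With $z=\max\{0,G(t)+C\zeta\}$, we get $G(\tau)\le z+b(\tau-t)$ on $J$. By the definition of $J$,

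$$a(\tau)\le\Phi\{z+b(\tau-t)\}+\zeta^2\qquad\text{for all }\tau\ge-T .$$

Let $Y=t+(Z-z)/b$. The last display says that $P(Y>\tau)\le P(F>\tau)+\zeta^2$. Integrating against $e^\tau$ over $[-T,T]$ gives

$$Ee^{\min(Y,T)}\le Ee^F+2\zeta\le1+3\zeta .$$

A shift of the normal variable gives

$$Ee^{\min(Y,T)}=e^{t-z^2/2}\,Ew(Z),\qquad w(y)=\min\{e^{(1/b-z)y},\ e^{T-t-zy}\}.$$

If $z^2\ge2t$, then (B.3) holds. Otherwise $z\le\sqrt T$. For $0\le y\le\sqrt T/4$ we then have $e^{T-t-zy}\ge2$ and $w(-y)=e^{-(1/b-z)y}$, so $w(y)+w(-y)\ge2$. Hence

$$Ew(Z)\ge P(|Z|\le\sqrt T/4)\ge1-\zeta^{1/32},$$

and so $z^2\ge2t-C\zeta^{1/32}$. For large $C_1$ this forces $z>0$, and then $G(t)\ge\sqrt{2t}-C\zeta^{1/64}$. This proves (B.3).

Finally, $P(\log B\ge t+\zeta^2)\le P(F>t)+\bar\Phi(\zeta^{-2})$. Together with (B.1) and (B.3), this gives (3) with $\omega=C\zeta^{1/64}$.

**Part (b).** The upper bound is part (a). For the lower bound, let $t=\log\gamma$ and $n=\lfloor2t/\varepsilon^2\rfloor$, and take $B=\prod_{i\le n}(1+\varepsilon X_i)$ with fair signs $X_i$. By the central limit theorem, $\log B\to N(-t,2t)$ as $\varepsilon\to0$. Hence $P(B\ge\gamma)\to\bar\Phi(\sqrt{2t})$. ∎

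## Appendix C Proof of Theorem 2

By (B.2), we may assume that each experiment has finite $\Theta$ and is $2\varepsilon_j$-weak. Fatou's lemma gives $EB\le1$. Suppose that $P(B>0)>0$, and fix $\sigma\in(0,1]$. Put

$$G_\sigma(\tau)=\Phi^{-1}\big[E\Phi\{(\tau-\log B)/\sigma\}\big].$$

This function is finite, continuous and strictly increasing, and it tends to $+\infty$ as $\tau\to\infty$.

Apply Lemma 1 to multiples of the $j$th prior, let $j\to\infty$, and then let $\delta\to0$. This shows that $G_\sigma$ is midpoint concave, and hence concave. A strictly increasing concave function on $\mathbb R$ tends to $-\infty$ at $-\infty$, so $P(B=0)=0$.

The inverse $h_\sigma$ of $G_\sigma$ is convex. Moreover, $h_\sigma(z)$ is the $\Phi(z)$ quantile of $\log B+\sigma Z'$, where $Z'$ is an independent standard normal variable. Let $h(z)$ be the $\Phi(z)$ quantile of $\log B$. As $\sigma\to0$, $h_\sigma\to h$ at the continuity points of $h$, which are dense. The nondecreasing function $h$ is therefore convex. ∎

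## Appendix D Proof of Theorem 3

**Part (a).** Apply to the data $d$ orthonormal contrasts, of which the first compares the two groups. This gives a $d\times p$ matrix $Y$ with independent $N_p(0,\Sigma)$ rows, first row $\sqrt{n_0}D^{\rm T}$, and $Y^{\rm T}Y=T$. The quadratic form in (4) is the $(1,1)$ entry of the orthogonal projection $P$ onto the column space of $YR$.

Multiplying $Y$ on the left by an independent uniform orthogonal matrix preserves $T$ and the distribution of $Y$. Condition on $Y$ and on the randomization. It then suffices to bound, uniformly, the tail of any fixed mixture of the functions

$$b_{P,\eta}(U)=(1+\eta)^{-m/2}\Big\{1-\frac{\eta}{1+\eta}|PU|^2\Big\}^{-d/2},\qquad U=\xi/|\xi|,\quad\xi\sim N_d(0,I).$$

Let $v=(1+\eta m/d)^{-1}$ and $\Omega=v(I+\eta P)$. Let $\Lambda_{P,\eta}(\xi)$ be the likelihood ratio of $N_d(0,\Omega)$ to $N_d(0,I)$. Under $N_d(0,\Omega)$, the direction $U$ has density $b_{P,\eta}$ with respect to the uniform distribution. Given $U$, the squared length is $s\chi^2_d$, where $s=(U^{\rm T}\Omega^{-1}U)^{-1}$.

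Under the same distribution, $s$ has the law of $v(1+\eta\beta)$ with $\beta\sim{\rm Beta}\{m/2,(d-m)/2\}$. Thus $Es=1$, $s\ge v$ and ${\rm var}(s)\le v^2\eta^2/(2d)$. The Kullback–Leibler divergence between the laws with densities $\Lambda_{P,\eta}$ and $b_{P,\eta}$ is therefore

$$\frac d2E(s-1-\log s)\le\frac d2E\frac{(s-1)^2}s\le\frac{\eta^2}4 .$$

By Pinsker's inequality, $E|\Lambda_{P,\eta}-b_{P,\eta}|\le\eta\le n^{-\kappa}$. So we may replace each $b_{P,\eta}$ in the mixture by $\Lambda_{P,\eta}$.

Now $N_d(0,\Omega)$ is the mixture of $\bigotimes_iN(\vartheta_i,v)$ over $\vartheta\sim N_d(0,v\eta P)$. The new mixture thus has the form (2), with

$$\log L_i=-\tfrac12\log v+\frac{\vartheta_i\xi_i}v-\frac{\vartheta_i^2}{2v}-\frac{(v^{-1}-1)\xi_i^2}2 .$$

Fix an integer $r>\max(1,4/\kappa)$, and take expectations over both $\vartheta$ and $\xi$. We have ${\rm var}(\vartheta_i)\le\eta$ and $1\le v^{-1}\le1+\eta$. For small $\eta$ it follows that $E|\log L_i|^{2r}\le C_r\eta^r$ and $EL_i^{2r}\le C_r$. Since $|L_i-1|\le|\log L_i|\max(1,L_i)$, Cauchy–Schwarz gives $E|L_i-1|^r\le C_r\eta^{r/2}$. With $\varepsilon=n^{-\kappa/4}$,

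$$\ell(\varepsilon)\le C_r\,d\,\varepsilon^{1-r}n^{-\kappa r/2}\le C_rn^{1-\kappa r/4}\to0 .$$

Theorem 1(a) now gives the claim.

**Part (b).** Asymptotic normality of the $F$ distribution gives

$$\eta=\{z_\alpha+o(1)\}\,[2d/\{m(d-m)\}]^{1/2}.$$

Expanding (5),

$$\log\gamma_\alpha(n)=\frac{\eta^2m(d-m)}{4d}+O(d\eta^3)\to\frac{z_\alpha^2}2 .$$

Apply part (a) with $\kappa=1/3$ and with thresholds increasing to $\exp(z_\alpha^2/2)$. This shows that the upper limit is at most $\alpha$. A single fixed projection has size exactly $\alpha$. ∎

## Appendix E Proof of Theorem 4

**Part (a).** Let $S_1,\dots,S_n$ be fair signs, independent of each other and of everything else. Replacing $D_i$ by $S_iD_i$ changes neither the distribution of the data nor the prior. Given the $D_i$ and the randomization, (6) then has the form (2) with

$$L_{ib}=1+S_i\tanh(b^{\rm T}D_i).$$

Here $\ell(\varepsilon)\le\pi\{b:\max_i|b^{\rm T}D_i|>\varepsilon\}$. Apply Theorem 1(a) conditionally and take expectations.

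**Part (b).** Under (7), $b^{\rm T}D_i$ is normal with mean zero and variance $\eta D_i^{\rm T}R(R^{\rm T}TR)^+R^{\rm T}D_i$. This is $\eta$ times a diagonal entry of an orthogonal projection, so it is at most $\eta_n$. Take $\varepsilon=(\eta_n\log n)^{1/4}$, which tends to zero. The union bound gives

$$\ell(\varepsilon)\le2n\exp\{-\varepsilon^2/(2\eta_n)\}=2n^{1-1/(2\varepsilon^2)}\to0 .$$

This bound is deterministic, so the conditional application of Theorem 1(a) proves the result with the stated uniformity. ∎
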